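\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TF}{\mathcal{TF}}
\newcommand{\Fro}{\mathrm{Fro}}

\title{An Elementary Consistency Proof for Deep Two-sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kirchler, Khorasani, Kloft and Lippert that two-sample tests on learned neural network features are consistent under transfer learning and inexact training.
The original argument rests on a universal approximation theorem for narrow networks and on Rademacher complexity bounds for deep ones.
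We replace the first by sorting a finite open cover and the second by rounding and counting.
Beyond basic measure theory, only Hoeffding's inequality is used.
The proof needs no bounded support, weakens the growth condition $\beta_N^2D_N=o(N)$ on weight norm and depth to $D_N\log\beta_N=o(N)$, and yields almost sure divergence.
Our networks have bias terms.
These are needed in the original proof but are missing from the original definition, and we show that the statement is false without them.
\end{abstract}

\section{INTRODUCTION}

A two-sample test decides whether two data sets come from one distribution.
It is called consistent if, whenever the distributions differ, it detects this with probability tending to one.
A common way to build such a test is to map both samples into a feature space and compare their means \citep{gretton2012}.

\citet{kirchler2020} take the features from the last hidden layer of a deep ReLU network.
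The network may be trained on an auxiliary task, and only up to a fixed optimization error.
Their main result, Theorem~3.2 of that paper, states that the two resulting statistics diverge under the alternative.
Its proof recasts training as risk minimization and then imports two substantial results: universal approximation at width $d+1$ in dimension $d$, and the Rademacher bound of \citet{golowich2017}.
The first is established by a geometric induction over growing balls \citep{haninsellke2017}.
The second, together with its conversion into a risk bound, uses symmetrization, an exponential contraction inequality at every layer, and bounded differences.

In this work we prove the theorem without these results.
Two observations suffice.
First, the network ends in $\tanh$, so it only has to get a \emph{sign} right on two disjoint compact sets.
This can be arranged by listing finitely many half-spaces in the right order.
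Second, up to a fixed accuracy on a fixed ball, there are only $\beta^{\OO(D)}$ networks of depth $D$ and norm $\beta$, so a union bound controls them all.
The theorem then follows from one chain of inequalities.
Appendix~\ref{app:proof} contains the whole argument, including proofs of both observations.

\section{PROBLEM STATEMENT \& NOTATION}
\label{sec:setting}

Let $p,q$ (the testing task) and $p',q'$ (the transfer task) be Borel probability distributions on $\R^d$, identified with their densities with respect to a common measure $\mu$.
We observe i.i.d.\ samples of size $n$ from each of $p,p'$ and of size $m$ from each of $q,q'$.
Their empirical distributions are $\hat p,\hat p',\hat q,\hat q'$.
Limits are taken as $N:=n+m\to\infty$, with $n$ and $m$ depending on $N$ and $n/m\to1$.
We write $Pf:=\int f\,dP$, and $\|\cdot\|$ is the Euclidean norm.
Put
\[
  \epsilon' := \tfrac12\|p'-q'\|_{L_1(\mu)} = \sup_{|f|\le 1}\tfrac12\,(p'f-q'f).
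\]
Thus $1-\epsilon'$ is the Bayes risk of the transfer task in the sense of \citet{kirchler2020}.

Let $H:=d+1$ and $\sigma(z):=\max(0,z)$.
A \emph{network} is a map
\[
  \phi=\tanh\circ A_L\circ\sigma\circ\dots\circ\sigma\circ A_1:\R^d\to[-1,1]^H,
  \qquad A_j(u)=W_ju+b_j\in\R^H,
\]
where $\tanh$ and $\sigma$ act on each coordinate.
The class $\TF(D,\beta)$ consists of the networks with $L\le D-1$ and $\prod_j\|W_j\|_{\Fro}\le\beta$.
For given sequences $D_N$ and $\beta_N$ we set $\TF_N:=\TF(D_N,\beta_N)$.

The definition printed in \citet{kirchler2020} omits the biases $b_j$, although the approximation theorem used there \citep{hanin2017} concerns networks that have them.
Restoring them is unavoidable: with all $b_j=0$, the consistency statement already fails for two uniform distributions on the line.
Appendix~\ref{app:bias} gives this example.
It also shows that our proof applies if the biases count towards the norm or are supplied by a constant input coordinate, and it gives the correct statement for networks with no biases at all.

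\section{DEEP TWO-SAMPLE TESTING}

We first recall the procedure of \citet{kirchler2020} and then state the consistency theorem.

\subsection{The Two-sample Test}

\subsubsection{Training Step}
Fix a tolerance $\eta\ge0$.
Training returns any measurably chosen $\phi_N\in\TF_N$ that satisfies
\begin{equation}\label{eq:train}
  J_N(\phi_N)\ge\sup_{\phi\in\TF_N}J_N(\phi)-\eta,
  \qquad\text{where}\quad
  J_N(\phi):=\Big\|\frac nN\,\hat p'\phi-\frac mN\,\hat q'\phi\Big\|.
\end{equation}

\subsubsection{Test Statistic}
With $D_{n,m}(\phi):=\hat p\phi-\hat q\phi$, the deep maximum mean discrepancy and deep Fisher discriminant statistics are
\[
  S_{n,m}:=\frac{nm}{N}\,\|D_{n,m}(\phi_N)\|^2,
  \qquad
  T_{n,m}:=\frac{nm}{N}\,D_{n,m}(\phi_N)^\top\hat\Sigma_{n,m}^{-1}D_{n,m}(\phi_N).
\]
Here $\hat\Sigma_{n,m}$ is the sample covariance matrix of $\phi_N$ over the $N$ pooled test points (with denominator $N-1$), plus a stabilizing term $\rho_{n,m}I$ with $\rho_{n,m}>0$.
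The original proof takes $\rho_{n,m}$ to be bounded.
We assume only $\rho_{n,m}=o(N)$, which is necessary for divergence because $T_{n,m}\le HN/\rho_{n,m}$.

\subsection{Consistency}

\begin{theorem}\label{thm:main}
In the setting above, suppose that
\begin{itemize}
  \item[(i)] $\beta_N\to\infty$, $D_N\to\infty$ and $D_N\log\beta_N=o(N)$,
  \item[(ii)] $\|p-p'\|_{L_1(\mu)}+\|q-q'\|_{L_1(\mu)}\le2\delta$, and
  \item[(iii)] $\gamma:=\sqrt H\,(\epsilon'-\delta)-\eta>0$.
\end{itemize}
Then, almost surely, $\liminf S_{n,m}/N\ge\gamma^2$ and $T_{n,m}\to\infty$.
In particular, for every $r>0$,
\[
  \Pr(S_{n,m}>r)\to1\qquad\text{and}\qquad\Pr(T_{n,m}>r)\to1 .
\]
\end{theorem}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:proof})]
Some fixed network has all $H$ outputs close to the sign of $p'-q'$ on most of the mass of $|p'-q'|$, so its population objective is nearly $\sqrt H\epsilon'$.
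The class $\TF_N$ has only $e^{o(N)}$ essentially different members, so sample means converge uniformly over it.
Inexact training costs $\eta$ and the change of task costs $\sqrt H\delta$.
This leaves $\frac12\|D_{n,m}(\phi_N)\|\ge\gamma-o(1)$.
\end{proof}

Theorem~3.2 of \citet{kirchler2020} asserts the last conclusion under stronger hypotheses.
It requires $\beta_N^2D_N=o(N)$ in \emph{(i)}.
In place of \emph{(iii)} it requires $\delta+\eta<\epsilon'$, which gives $\gamma\ge\epsilon'-\delta-\eta>0$.
It also requires $p'$ and $q'$ to have bounded support, and its extension to unbounded support truncates the training data.
Theorem~\ref{thm:main} needs neither bounded support nor truncation.

\section{RELATED WORK}

We describe here where the ingredients of the proof come from.

\paragraph{Neural Two-sample Tests}
Power guarantees for other network-based tests are given by \citet{cheng2019}, \citet{liu2020}, \citet{wang2022} and \citet{hu2026}.
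They concern different statistics and network classes, and we know of no earlier proof of the present theorem other than that of \citet{kirchler2020}.
From that proof we keep the division into approximation, estimation and transfer errors, and the eigenvalue comparison of $T_{n,m}$ with $S_{n,m}$.
Its transfer step bounds $|w^\top\phi|$ by $1$ for $\|w\|\le1$, although this quantity can be close to $\sqrt H$.
We keep the factor $\sqrt H$ and win it back by repeating one output $H$ times.

\paragraph{Narrow Networks}
\citet{hanin2017} showed that width $d+1$ suffices to approximate convex functions, and \citet{haninsellke2017} extended this to all continuous functions.
The latter paper is the closest precursor of our Lemma~\ref{lem:sign}.
Strings of maxima and minima of affine functions, their realization at width $d+1$, and the idea of working outwards by small pieces all come from these two papers.
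Classifying by successive half-spaces is also familiar from threshold decision lists \citep{anthony2004} and chains of perceptrons \citep{rojas2017}.
Our simplification is that, when only signs matter, one finite subcover sorted by norm replaces the geometric induction.

\paragraph{Complexity Bounds}
Both counts in Lemma~\ref{lem:count} use classical methods.
One rounds the values of a Lipschitz function on a grid \citep{kolmogorov1961}.
The other rounds the parameters of a network \citep[e.g.,][]{anthony1999,long2020}.
They give entropies of order $\beta^d$ and $D\log(D\beta)$, and either one can exceed $N$ when $\beta^2D=o(N)$.
We observe that the smaller of the two is always $\OO(D\log\beta)$.
Lipschitz classes are also used, in a different way, to remove depth dependence by \citet{golowich2017}.
Their bounds, like the recent one of \citet{shamir2026}, do not depend on the width, while our constants grow quickly with $d$.
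This costs nothing in the consistency theorem, where $d$ is fixed.

\appendix

\section{PROOF OF CONSISTENCY}
\label{app:proof}

We begin with the two observations from the introduction.

\begin{lemma}\label{lem:sign}
Let $K_+,K_-\subset\R^d$ be disjoint nonempty compact sets.
There is a function $g=A_{k+1}\circ\sigma\circ A_k\circ\dots\circ\sigma\circ A_1$, with affine maps $A_1,\dots,A_k$ into $\R^{d+1}$ and $A_{k+1}$ into $\R$, such that $g>0$ on $K_+$ and $g<0$ on $K_-$.
\end{lemma}

\begin{proof}
Let $K:=K_+\cup K_-$ and $r:=\frac12\operatorname{dist}(K_+,K_-)^2>0$.
Give the points of $K_\pm$ the label $\pm1$.
For $z\in K$ consider the affine function
\[
  \ell_z(x):=r+2\langle z,x-z\rangle=r+\|x\|^2-\|z\|^2-\|x-z\|^2 .
\]
The open set $U_z:=\{x:\ell_z(x)>0,\ \|x\|^2<\|z\|^2+r\}$ contains $z$.
Cover $K$ by $U_{z_1},\dots,U_{z_k}$, numbered so that $\|z_1\|\le\dots\le\|z_k\|$.
Write $\ell_j:=\ell_{z_j}$, let $t_j$ be the label of $z_j$, and define
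\[
  g_0:=0,\qquad g_j:=t_j\max(t_jg_{j-1},\ell_j)=t_j\ell_j+t_j\,\sigma(t_jg_{j-1}-\ell_j).
\]

Let $x\in K\cap U_{z_i}$ have label $t$.
Whenever $j\ge i$ and $t_j\ne t$, the ordering gives $\ell_j(x)<r+r-2r=0$.
In particular $t_i=t$, so $tg_i(x)\ge\ell_i(x)>0$.
For $j>i$ we have $tg_j=\max(tg_{j-1},\ell_j)$ if $t_j=t$, and $tg_j=\min(tg_{j-1},-\ell_j)$ otherwise.
Both operations preserve positivity at $x$, so $tg_k(x)>0$.

To compute $g_k$ on $K$, choose $v$ with $K+v\subset[0,\infty)^d$ and let the $j$-th hidden layer hold
\[
  h_j(x):=\sigma\big(x+v,\ t_jg_{j-1}(x)-\ell_j(x)\big)\in\R^{d+1},\qquad x\in K.
\]
Both $x$ and $g_j(x)$ are affine functions of $h_j(x)$.
Hence, on $K$, each layer is $\sigma$ of an affine function of the preceding one (of $x$, for $j=1$), and $g_k$ is an affine function of the last.
\end{proof}

\begin{lemma}\label{lem:count}
Let $R\ge1$ and $B_R:=\{x\in\R^d:\|x\|\le R\}$.
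There is $C=C(d,R)$ such that, for all $D,\beta\ge2$, one can choose at most $\beta^{CD}$ networks with the following property.
Every $\phi\in\TF(D,\beta)$ differs from one of them by at most $3/R$ in each coordinate, everywhere on $B_R$.
\end{lemma}

\begin{proof}
We give each network one of $\beta^{\OO(D)}$ codes, so that networks with equal codes are $3/R$-close in this sense.
It then suffices to keep one network per code.
Implied constants depend only on $d$ and $R$.

\emph{Case $D\ge\beta^d$: round the values.}
Cover $B_R$ by $\OO(\beta^d)$ balls of radius $1/(\beta R)$.
The code lists the coordinates of $\phi$ at the centers, rounded down to multiples of $1/R$.
Since $\phi$ is $\beta$-Lipschitz, equal codes give $3/R$-close networks.
The number of codes is $2^{\OO(\beta^d)}\le\beta^{\OO(D)}$.

\emph{Case $D<\beta^d$: round the parameters.}
As $\sigma$ is positively homogeneous, we can rescale the layers to write $\phi=\tanh\circ\,\beta A_L\circ\sigma\circ\dots\circ\sigma\circ A_1$ with all $\|W_j\|_\Fro\le1$.
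(If some $W_j$ vanishes, then $\phi$ is constant and we take $L=1$, $W_1=0$.)
Let the output of $A_j$ be $c_j$ when the network's input is $0$, and $c_j+u_j$ when it is $x\in B_R$.
Then
\begin{equation}\label{eq:rec}
  u_1=W_1x,\qquad
  u_{j+1}=W_{j+1}\big(\sigma(c_j+u_j)-\sigma(c_j)\big),\qquad
  \phi(x)=\tanh\big(\beta(c_L+u_L)\big),
\end{equation}
and so $\|u_j\|\le R$ for all $j$.

In \eqref{eq:rec}, clip every entry of every $c_j$ to $[-2R,2R]$.
This changes no $u_j$, because for a scalar $|u|\le R$ the difference $\sigma(c+u)-\sigma(c)$ equals $u$ for all $c\ge R$ and $0$ for all $c\le-R$.
It changes each output coordinate by at most $1-\tanh R\le1/R$.

The code lists $L$ and the entries of the $W_j$ and of the clipped $c_j$, rounded down to multiples of $s:=1/(3HR^2D\beta)$.
There are $\OO(D)$ entries, each with $\OO(D\beta)=\OO(\beta^{d+1})$ possible values, so there are $\beta^{\OO(D)}$ codes.
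If $\phi$ and $\tilde\phi$ have the same code, then $\|W_j-\tilde W_j\|_\Fro\le Hs$ and, after clipping, $\|c_j-\tilde c_j\|\le Hs$.
Hence \eqref{eq:rec} gives
\[
  \|u_1-\tilde u_1\|\le HRs,\qquad
  \|u_{j+1}-\tilde u_{j+1}\|\le\|u_j-\tilde u_j\|+2Hs+HRs .
\]
The arguments of $\tanh$ therefore differ by at most $3HRLs\beta\le1/R$.
Adding the two clipping errors gives $3/R$.
\end{proof}

We also use the inequality of \citet{hoeffding1963}: if $\xi_1,\dots,\xi_k$ are i.i.d.\ with values in $[-1,1]$ and $\tau>0$, then $\Pr\big(|\frac1k\sum_i\xi_i-\E\xi_1|>\tau\big)\le2e^{-k\tau^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
  \Delta(\phi):=\tfrac12\|p\phi-q\phi\|,\qquad
  \Delta'(\phi):=\tfrac12\|p'\phi-q'\phi\|,\qquad
  a:=\liminf_{N\to\infty}\sup_{\phi\in\TF_N}\Delta'(\phi).
\]

\paragraph{1. A good network exists}
We show that $a\ge\sqrt H\epsilon'$.
The signed measure $\nu:=\frac12(p'-q')$ satisfies $|\nu|(\R^d)=\epsilon'>0$.
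Given $\tau>0$, inner regularity yields nonempty compact sets $K_+\subset\{p'>q'\}$ and $K_-\subset\{p'<q'\}$ whose union $K$ has $|\nu|(K^c)\le\tau$.
Take $g$ from Lemma~\ref{lem:sign} and put $f_\lambda:=\tanh(\lambda g)$.
As $\lambda\to\infty$, $f_\lambda\to\pm1$ on $K_\pm$, so by dominated convergence
\[
  \nu f_\lambda\ \ge\ \int_Kf_\lambda\,d\nu-\tau\ \longrightarrow\ |\nu|(K)-\tau\ \ge\ \epsilon'-2\tau .
\]
For fixed $\lambda$, the network $\phi=(f_\lambda,\dots,f_\lambda)$ has $\Delta'(\phi)=\sqrt H\,|\nu f_\lambda|$.
It lies in $\TF_N$ for all large $N$, since $\beta_N,D_N\to\infty$.
Letting $\lambda\to\infty$ and then $\tau\to0$ proves the claim.

\paragraph{2. Sample means converge uniformly}
Let $P$ be any of $p,q,p',q'$, and let $\hat P$ be its empirical distribution, which is based on at least $N/3$ points for large $N$.
Given $\tau\in(0,1)$, choose $R\ge3/\tau$ so large that the indicator $\chi$ of $B_R^c$ has $P\chi\le\tau$.
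Apply Hoeffding's inequality to $\chi$ and to every coordinate of the networks that Lemma~\ref{lem:count} provides for $\TF_N$.
All their sample means lie within $\tau$ of their expectations, except with probability at most
\[
  2\big(H\beta_N^{CD_N}+1\big)e^{-N\tau^2/6}.
\]
By \emph{(i)} this is summable in $N$, so almost surely the exception occurs only finitely often.
Every coordinate $f$ of a network in $\TF_N$ satisfies $|f-\tilde f|\le\tau+2\chi$ for one of the chosen coordinates $\tilde f$.
Outside the exceptional event, therefore,
\[
  |\hat Pf-Pf|\le\tau+P(\tau+2\chi)+\hat P(\tau+2\chi)\le9\tau .
\]
Letting $\tau\to0$ along a sequence, we obtain $\sup_{\phi\in\TF_N}\|\hat P\phi-P\phi\|\to0$ almost surely.

\paragraph{3. The statistics diverge}
By Step~2 and $n/N\to\frac12$, almost surely $J_N=\Delta'+o(1)$ and $\frac12\|D_{n,m}\|=\Delta+o(1)$, uniformly on $\TF_N$.
Since $\|\phi(x)\|\le\sqrt H$, assumption \emph{(ii)} gives $|\Delta-\Delta'|\le\sqrt H\delta$.
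With \eqref{eq:train} we conclude that
\begin{equation}\label{eq:chain}
\begin{aligned}
  \tfrac12\|D_{n,m}(\phi_N)\|
  &\ge J_N(\phi_N)-\sqrt H\delta-o(1)\\
  &\ge\sup_{\phi\in\TF_N}J_N(\phi)-\eta-\sqrt H\delta-o(1)
  \ \ge\ a-\eta-\sqrt H\delta-o(1).
\end{aligned}
\end{equation}
By Step~1 the right-hand side is at least $\gamma-o(1)$.
As $nm/N^2\to\frac14$, this gives $\liminf S_{n,m}/N\ge\gamma^2$.
Finally, the sample covariance matrix of $\phi_N$ has trace at most $NH/(N-1)\le2H$.
The eigenvalues of $\hat\Sigma_{n,m}$ are thus at most $2H+\rho_{n,m}=o(N)$, and $T_{n,m}\ge S_{n,m}/(2H+\rho_{n,m})\to\infty$.
\end{proof}

\section{THE ROLE OF BIAS TERMS}
\label{app:bias}

This appendix is not needed for Theorem~\ref{thm:main}.
We first show that Theorem~3.2 of \citet{kirchler2020} fails if the networks are read literally as having no biases.

Let $d=1$ and $n=m$.
Let $p=p'$ be uniform on $[1,\frac32]$ and $q=q'$ uniform on $[\frac32,2]$, and take $\delta=0$ and $\eta=\frac12$.
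The supports are bounded and $\delta+\eta<\epsilon'=1$.
By positive homogeneity, each coordinate of a network without biases has the form $\pm\tanh(wx)$ for $x>0$, with some $w\ge0$.
Concavity gives $\tanh w\ge\frac12\tanh2w$, so this function varies by at most $\frac12$ on $[1,2]$.
Hence $J_N\le\sqrt2/4<\eta$ on the whole class, whatever $\beta_N$ and $D_N$ are.
Training may therefore return $\phi_N=0$, for which $S_{n,m}=T_{n,m}=0$.

Only Step~1 of our proof needs biases, so restricted classes are covered as follows.

\begin{theorem}\label{thm:sub}
Let training \eqref{eq:train} be carried out over nonempty subclasses $\FF_N\subset\TF_N$, for instance the networks without biases, and put $a:=\liminf_N\sup_{\phi\in\FF_N}\Delta'(\phi)$.
Then Theorem~\ref{thm:main} holds with $\gamma:=a-\sqrt H\delta-\eta$.
It holds with its original $\gamma$ in each of the following cases:
\begin{itemize}
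  \item[(a)] $\FF_N$ is defined by the stronger constraint $\prod_j\|(W_j,b_j)\|_\Fro\le\beta_N$;
  \item[(b)] $\FF_N$ is defined by $b_j=0$ for all $j$, and $p',q'$ are concentrated on $\{x\in\R^d:x_d=1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Step~2 and \eqref{eq:chain} hold for any subclass, which proves the first claim.
It remains to check Step~1 in the two cases.
In case \emph{(a)}, every fixed network lies in $\FF_N$ for large $N$, so nothing changes.
In case \emph{(b)}, choose $K_\pm$ inside the hyperplane and take $v_d=0$ in the proof of Lemma~\ref{lem:sign}.
On $K$, the $d$-th coordinate of the input and of every hidden layer then equals $1$.
Each bias can thus be moved into the $d$-th column of its weight matrix without changing $g$ on $K$, and Step~1 uses only these values of $g$.
\end{proof}

For networks without biases, the constant $a$ cannot be replaced by a larger one, even when $\delta=0$.
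Indeed, if $\eta>a$, Step~2 shows that along a fixed subsequence of sample sizes the zero network almost surely satisfies \eqref{eq:train} from some point on.

\end{document}
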